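# When to Stop a Model Rollout: Near-Optimal Stopping with a Backward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamics model is validated on logged data and then rolled out under a different policy. We show that a backward model determines, nearly optimally, how long such a rollout can be trusted. Consider a Markov policy, a horizon $H$, and black-box forward and backward models. Suppose that their one-step total variation errors on the logged data, including the error of a cloned behavior policy, sum to at most a known $\epsilon\le\delta/9$. We give a stopping rule under which the simulated rollout is within $\delta$ of a real rollout stopped in the same way. No coverage assumption is needed. For every fixed $\zeta>0$, the rule draws $\mathrm{poly}(H/\epsilon)$ backward samples in expectation, whatever the number of states and actions.

If the error bound has a factor of two to spare and admits an unseen reward, the rule is nearly optimal on every instance. At every length, it has stopped with probability at most $2\delta$ plus twice that of any rule guaranteeing error $\delta/\Gamma$, where $\Gamma=O((H/\delta)^\zeta)$. Forward samples cannot replace backward samples. Once a sufficiently large noise coordinate is added to a finite MDP, a valid forward-only rule with a given sample budget must, with high probability, stop before the product of its action importance ratios exceeds $1/\epsilon$. This can leave $O(\log H)$ steps where our rule completes all $H$.

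## 1 Introduction

Model-based reinforcement learning (MBRL) saves real interaction by training a policy on simulated rollouts. Its main difficulty is that the model is accurate only on average over the data it was fitted to. A new policy may lead a rollout to places that the data rarely visit, where the model can be arbitrarily wrong. Every MBRL algorithm therefore has to decide when to stop simulating.

Janner et al. (2019) keep rollouts short and start them from real states. Other methods adapt the length using an estimate of the local error (Xiao et al., 2019; Pan et al., 2020; Frauenknecht et al., 2024). Lai et al. (2020) add a backward model and simulate $k_1$ steps into the past and $k_2$ steps into the future. Their analysis lowers the coefficient of the model error from $k_1+k_2$ to $\max(k_1,k_2)$. This gains at most a factor of two, and it presupposes that the models remain accurate under the current policy. It does not tell us whether a particular rollout has left the region where they are accurate.

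In this paper, we use the backward model to answer that question. What matters at a state is the ratio between its probability under the new policy and its probability in the data. A forward rollout reveals only one route to the state, and that route may be exponentially unlikely in the data even when the state is common. A backward model samples the other routes.

The obstacle is that the backward model also makes errors. Exploring the other routes takes many backward samples, and a single wrong one can invent an exponentially large family of routes. A useful rule must contain these errors without knowing where they occur.

We develop such a rule, called Backward-Verified Rollouts (BVR), and prove three things about it. First, given a bound on the errors of both models on the logged data, BVR controls the compounding error of every Markov policy. Second, under a slack condition on that bound, its rollouts are nearly as long as those of any rule whose guarantee is stronger by a factor $\Gamma$. The competing rule may depend on the history and use unlimited computation. We obtain $\Gamma=O((H/\delta)^\zeta)$ with polynomially many samples for each fixed $\zeta$, and $\Gamma=O(\log^3(H/\delta))$ with quasi-polynomially many. Third, rules that only sample a forward model can be forced to stop exponentially earlier. Polynomial-time access to the model's code does not recover the guarantee of BVR unless $\mathsf{SZK}=\mathsf{BPP}$.

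The results are theoretical, and the degree of the polynomial is large. We also give a cheap variant with the same safety guarantee and a weaker length guarantee.

## 2 Related Work

Backward models have mostly been used to generate training data (Edwards et al., 2018; Goyal et al., 2019; Lai et al., 2020). Lyu et al. (2022) use agreement between the two directions as a heuristic filter for simulated transitions. Scheinker (2026) relates round-trip error to rollout error under a conditioning assumption on the learned backward map. Our rule tests coverage rather than agreement, and needs no metric on states.

Existing guarantees against model exploitation use additional resources. Yu et al. (2020) and Kidambi et al. (2020) rely on a pointwise estimate of model error or a detector of unknown states. Uehara and Sun (2022) optimize over all statistically plausible models in a class. Dann et al. (2026) bound value gaps through a coverage constant and collect data actively. Bhamidipaty et al. (2026) give a worst-case safe planning horizon. We are given fixed samplers and an average error bound, and we compete with the best stopping rule for the instance at hand.

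Marginal density ratios can be exponentially smaller than trajectory ratios, and they satisfy a backward recursion (Hallak and Mannor, 2017; Liu et al., 2018). Evaluating such recursions by randomized backward search is familiar from local graph algorithms (Borgs et al., 2014; Wang et al., 2020). Our sequence of increasingly strict tests draws on multiplicative updates for packing programs (Luby and Nisan, 1993) and on the local simulation of algorithms with few rounds (Parnas and Ron, 2007). Our forward-only lower bound combines two known ideas: the hardness of tree-shaped MDPs (Jiang and Li, 2016) and random decoders (see Krishnamurthy et al., 2025).

The closest work is Huang et al. (2023), which introduces recursively clipped occupancies and learns them in low-rank MDPs with density features. The trimming argument in our Lemma 5.1 and the sets in our Lemma 5.3 adapt their clipping idea. There are two main differences. (1) Their method stores each clipped ratio by regression onto a realizable class. We have no such class, and direct Monte Carlo evaluation of their recursion nests $H$ nonlinear estimates. We reduce the nesting to a constant number of levels while tolerating a faulty sampler. (2) We prove near-optimality against all stopping rules on each instance, together with a separation from forward-only access.

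## 3 Preliminaries

### 3.1 Reinforcement Learning

We consider an MDP with horizon $H$ and countable sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R$. Write $z=(s,a)$. The dynamics are $p_h(r,s'\mid z)$ for $0\le h<H$, and $p_h(s'\mid z)$ is the next-state marginal. The initial state has a fixed law $\mu_0(s)$. The policy $\pi$ to be simulated is Markov, and we can sample it and evaluate its probabilities.

The logged data come from a behavior policy $b$, with marginals $\mu_h(s)$ and $\mu_h(z)$. A logged transition has law
$$J_h(z,r,s')=\mu_h(z)\,p_h(r,s'\mid z).$$
A replay buffer that mixes several policies is included by taking $b_h(a\mid s)=\mu_h(a\mid s)$. Rollouts branched from logged states at a later time are included by shifting the origin of time. We call $(p,b)$ a *world*.

### 3.2 Bidirectional Models

We are given three models:

- a forward sampler $\hat p_h(r,s'\mid z)$;
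- a backward sampler $\hat q_h(z\mid s')$, which combines the backward policy and backward dynamics of Lai et al. (2020);
- a behavior model $\hat b_h(a\mid s)>0$ whose probabilities can be evaluated.

They define two laws for a transition,
$$J^{\rm for}_h(z,r,s')=\mu_h(s)\hat b_h(a\mid s)\hat p_h(r,s'\mid z),\qquad J^{\rm back}_h(z,s')=\mu_{h+1}(s')\hat q_h(z\mid s').$$
Let $\epsilon^{\rm for}_h=D_{TV}(J_h,J^{\rm for}_h)$. Let $\epsilon^{\rm back}_h=D_{TV}(J_h,J^{\rm back}_h)$, with the reward summed out of $J_h$. A world is **$\epsilon$-consistent** if
$$\sum_{h<H}\big(\epsilon^{\rm for}_h+\epsilon^{\rm back}_h\big)\le\epsilon .$$
All errors are averages over the logged data. We write $\rho_h(z)=\pi_h(a\mid s)/\hat b_h(a\mid s)$, which may be unbounded.

### 3.3 Safe Stopping Rules

At time $h$, a *stopping rule* sees the history and $z_h$. It then either stops or executes the transition, possibly at random. Let $L\le H$ be the number of executed transitions. The *stopped trajectory* is everything seen until the rule stops or the episode ends.

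For the analysis, we let the trajectory continue after stopping. We write $\mathbb P$ and $\hat{\mathbb P}$ for the joint law of the full trajectory and $L$ under $p$ and $\hat p$, respectively.

The *discrepancy* of a rule is the total variation distance between the laws of its stopped trajectory under $\mathbb P$ and $\hat{\mathbb P}$. A rule is **$\delta$-safe** if its discrepancy is at most $\delta$ in every $\epsilon$-consistent world. Any $[0,1]$-valued quantity computed from a safe rollout, such as a normalized return with a bootstrapped final value, then has simulation bias at most $\delta$. Stopping immediately is safe, so the goal is to stop as late as possible.

For a given world, length $k$ and ratio $C>0$, define the *uncovered mass*
$$\kappa_k(C)=\inf\big\{1-|\nu| :\ 0\le\nu\le\mathbb P,\ \ \nu(z_h=z)\le C\mu_h(z)\ \text{ for all } h<k,\ z\big\}.$$
Here $\nu$ is a measure on full trajectories and $|\nu|$ is its mass. Thus $\kappa_k(C)$ is the fraction of trajectories that must be discarded so that the rest are covered with ratio $C$. It vanishes when $\pi$ has concentrability at most $C$. The algorithm does not know $\kappa$.

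## 4 BVR Framework

Fix $0<\delta\le1/2$, $0<\epsilon\le\delta/9$ and an integer $m\ge2$. Set
$$u=(H/\delta)^{1/(m-1)},\qquad \Gamma=(12mu)^3,\qquad \lambda=\frac{\delta}{9\epsilon},$$
$$\xi_0=\frac1{H\lambda},\qquad \xi=\frac{\epsilon}{H^2},\qquad T=2m^2,\qquad N_t=mH\,u^{(t-T)/m}\quad(1\le t\le T).$$
Note that $\xi\le\xi_0\le1$. Every call in Algorithm 1 uses fresh randomness.

---

**Algorithm 1: Backward-Verified Rollouts (BVR)**

**Stopping rule.** At time $h$, stop if $\mathrm{Veto}(t,h,z_h)$ is true for some $1\le t\le T$.

**Veto**$(t,h,z)$, where $z=(s,a)$:
1. Run a $\mathrm{Poisson}(N_t\rho_h(z))$ number of copies of $\mathrm{Search}(t-1,h,s)$, one at a time.
2. Return true as soon as $m$ of them have succeeded. If fewer succeed, return false.

**Search**$(t,h,s')$:
1. If $h=0$, succeed with probability $\xi_0$ and otherwise fail.
2. If $h>0$, succeed immediately with probability $\xi$.
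3. Draw $z=(s,a)\sim\hat q_{h-1}(\cdot\mid s')$.
4. Fail if $\mathrm{Veto}(j,h-1,z)$ is true for some $1\le j\le t$.
5. Run a $\mathrm{Poisson}(\rho_{h-1}(z))$ number of copies of $\mathrm{Search}(t,h-1,s)$, one at a time. Succeed as soon as one succeeds. If none does, fail.

---

### 4.1 Backward Search

A search looks for a route from the initial time to its starting state. The Poisson branching weights each route by how likely its actions are under $\pi$.

Let $v^t_h(s)$ be the success probability of $\mathrm{Search}(t,h,s)$. Call $x^t_h(z)=\rho_h(z)v^t_h(s)$ the *load* at $z$. Let $\sigma^t_h(z)$ be the probability of passing the vetoes of levels $1,\dots,t$. Poisson thinning gives $v_0^t=\xi_0$ and
$$v^t_{h+1}(s')=\xi+(1-\xi)\sum_z\hat q_h(z\mid s')\,g^t_h(z),\qquad g^t_h=\sigma^t_h\big(1-e^{-x^t_h}\big).\tag{1}$$
For small loads, (1) is close to the linear recursion for marginal density ratios, scaled by $\xi_0$.

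### 4.2 Vetoes

A veto fires when too many searches succeed. With $F(y)=\Pr(\mathrm{Poisson}(y)\ge m)$,
$$\sigma^0_h=1,\qquad \sigma^t_h=\sigma^{t-1}_h\big(1-F(N_tx^{t-1}_h)\big).\tag{2}$$
Thus $\sigma^t_h$ is nonincreasing in $t$. By induction on $h$ in (1), so are $v^t_h$ and $x^t_h$. The last level fires at loads of order $1/H$, which correspond to density ratios of order $\lambda$.

### 4.3 Design Decisions

**Random timeouts.** A faulty backward model can generate an exponentially large search tree. Step 2 of the search bounds the expected work for every backward model. A timeout counts as a success, so it is treated as evidence of poor coverage.

**Several levels.** A backward error can inflate the load at all later times. A single strict test would then veto along the whole affected stretch and pay for the same error up to $H$ times. BVR instead tightens the test gradually and applies the earlier vetoes inside the later searches. Each new veto can then be charged to mass that the earlier levels remove, and a unit of mass is removed only once.

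## 5 Theoretical Analysis

We first bound the compounding error of BVR.

**Lemma 5.1** (Stopped Rollout Discrepancy Bound). *For every Markov policy $\pi$, BVR is $\delta$-safe.*

*Proof.* See Appendix A.1. ∎

The next lemma is the main step. It shows that the many backward samples amplify the model error by only a factor of order $\Gamma$.

**Lemma 5.2** (Stopping Probability Upper Bound). *In every $\epsilon$-consistent world, for all $k\le H$ and $C>0$, the probability $D=\mathbb P(L<k)$ under BVR satisfies*
$$D\le\kappa_k(C)+\frac{\Gamma C\epsilon}{64}\Big(1+\frac D\delta\Big).$$

*Proof.* See Appendix A.2. ∎

To compare BVR with other rules, we need the error bound to leave some uncertainty about the world.

**Condition S** (Slack). There are a reward $\bot\in\mathcal R$ and an $(\epsilon/2)$-consistent world that never emits $\bot$.

One may think of $\bot$ as a failure penalty that the nominal environment never produces but that an average error bound cannot exclude.

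**Lemma 5.3** (Stopping Probability Lower Bound). *Let a $\delta'$-safe rule, with $\delta'>0$, have length $L'$. In the world of Condition S, for all $k\le H$ and $0<\tau<1$,*
$$(1-\tau)\,\kappa_k\!\Big(\frac{4\delta'}{\tau\epsilon}\Big)\le\hat{\mathbb P}(L'<k)+3\delta'.$$

*Proof.* See Appendix A.3. ∎

Combining the two bounds eliminates the unknown quantity $\kappa$.

**Theorem 5.1** (Near-Optimal Rollout Length). *With the parameters of Section 4, for any models and any Markov policy, BVR has the following properties.*

*(a) It is $\delta$-safe.*

*(b) It draws at most $H(1+mH^2/\epsilon)^{2m^2}$ backward samples per rollout in expectation.*

*(c) In every $\epsilon$-consistent world, $\mathbb P(L<k)\le2\kappa_k(\delta/(\Gamma\epsilon))+\delta$ for all $k\le H$.*

*(d) Assume Condition S and let $0<\theta\le1$. For every $(\theta^2\delta/\Gamma)$-safe rule, with length $L'$,*
$$\hat{\mathbb P}(L<k)\le(1+\theta)\,\hat{\mathbb P}(L'<k)+2\delta\qquad\text{for all }k\le H.$$

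*Proof.* See Appendix A.4. ∎

Taking $m=1+\lceil3/\zeta\rceil$ gives $\Gamma=O_\zeta((H/\delta)^\zeta)$ at polynomial cost. Taking $m=1+\lceil\ln(H/\delta)\rceil$ gives $\Gamma=O(\log^3(H/\delta))$ at cost $\exp(O(\log^3(H/\epsilon)))$.

Summing (d) over $k$ yields $\hat{\mathbb E}L\ge\hat{\mathbb E}L'-(\theta+2\delta)H$. The competitor may be tailored to the instance and may know all three models completely. Its safety must follow from the error bound, so (d) does not compare with rules justified by further data or structural assumptions.

The theorem also gives a test for the worst-case compounding error of a complete rollout.

**Corollary 5.1** (Compounding Error Test). *Let $\Delta$ be the supremum, over $\epsilon$-consistent worlds, of the total variation distance between full real and simulated trajectories. Then $\Delta\le\delta+\hat{\mathbb P}(L<H)$. Under Condition S, $O(1/\delta)$ runs of BVR distinguish $\Delta\le\delta/\Gamma$ from $\Delta\ge4\delta$ with probability at least $2/3$.*

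**Corollary 5.2** (Return Discrepancy Bound). *Let the return $R$ of a trajectory lie in $[0,1]$. Put $\eta[\pi]=\mathbb ER$ and $\eta^{\rm BVR}[\pi]=\hat{\mathbb E}[R\,\mathbf 1\{L=H\}]$. In every $\epsilon$-consistent world, every Markov policy satisfies*
$$-\delta\le\eta[\pi]-\eta^{\rm BVR}[\pi]\le2\kappa_H\big(\delta/(\Gamma\epsilon)\big)+2\delta .$$

*Proofs.* See Appendix A.4. ∎

Hence no optimizer can find a Markov policy whose BVR return overstates its real return by more than $\delta$. We do not claim that this objective can be maximized efficiently.

A single level is much cheaper, but our bound for it loses a factor $H^2$.

**Proposition 5.1** (Single-Level Variant). *Run Algorithm 1 with $T=1$, $m=\lceil\log_2(H/\epsilon)\rceil$, $N_1=mH$ and $\xi=\epsilon/H$. This rule is $\delta$-safe and draws at most $mH^2/\epsilon$ backward samples in expectation. In an $\epsilon$-consistent world where $\mathbb P(z_h=z)\le C\mu_h(z)$ for all $h,z$ and $C\le\lambda/12$, it has $\mathbb P(L<H)\le38CH^2\epsilon$.*

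*Proof.* See Appendix A.5. ∎

## 6 Comparison with Forward-Only Rules

### 6.1 Sampling Access

A *forward-only procedure* knows the spaces, the initial law, $\pi$, $\hat b$, $\epsilon$ and $\delta$. It observes the rollout and may sample $\hat p$ at pairs of its choice. Call it *valid* if, for every $\hat p$, its discrepancy is at most $\delta$ in every world with $\sum_h\epsilon^{\rm for}_h\le\epsilon$.

The classical choice is to stop when the trajectory ratio $W_h=\prod_{j\le h}\rho_j(z_j)$ becomes large. We show that this is essentially forced. To *pad* an MDP, add a state coordinate that is redrawn uniformly from $\{1,\dots,K\}$ at every step and is otherwise ignored.

**Theorem 6.1** (Forward-Only Length Bound). *Take any MDP with finite state and action sets that never emits some $\bot\in\mathcal R$. Take any Markov policies $\pi$ and $b>0$, and any budget $Q$. Pad the MDP with*
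$$K=(|\mathcal S||\mathcal A|)^H\big\lceil4(Q+H)^2/\delta\big\rceil .$$
*Give its exact forward and behavior models to a valid forward-only procedure that draws at most $Q$ samples. The procedure executes a transition with $W_h>1/\epsilon$ with probability at most $2\delta$.*

*Proof.* See Appendix C.1. ∎

The number of added bits grows only logarithmically with $Q$. Padding does not harm BVR: it does not increase $\kappa$, and the backward model simply draws fresh noise.

For example, take one state, two actions, a uniform $b$ and a deterministic $\pi$. Then $W_h=2^{h+1}$ while $\kappa_H(2)=0$. Fix $\delta$ and $m$, and let $\epsilon=\delta/(2\Gamma)$. With probability at least $1-2\delta$, a valid forward-only procedure executes at most $\log_2(1/\epsilon)=O(\log H)$ steps of the padded MDP. With probability at least $1-2\delta$, BVR with exact models executes all $H$.

### 6.2 Access to the Code

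**Theorem 6.2** (Computational Hardness). *Let $\delta=1/10$ and $\epsilon=1/H$, with two actions, uniform $\hat b$ and constant $\pi$. Suppose a procedure receives a circuit that samples $\hat p$ and runs in randomized time polynomial in $H$ and the circuit size. Suppose that, for all large $H$, it is valid and has $\hat{\mathbb P}(L=H)\ge2/3$ whenever $\kappa_H(2)\le H2^{-H}$ in the world $(\hat p,\hat b)$. Then $\mathsf{SZK}=\mathsf{BPP}$.*

*Proof.* See Appendix C.2. ∎

Given a backward sampler for which $(\hat p,\hat b)$ is $\epsilon$-consistent, BVR with $m=5$ meets this length requirement for large $H$. The backward sampler is thus a real additional resource, and it may itself be hard to obtain.

## 7 Conclusion

We have shown that a backward model can tell a forward rollout when to stop. Given a bound on the total variation errors of both models on logged data, BVR is safe for every Markov policy. Under Condition S, it is also nearly optimal at every rollout length. Forward sampling alone can give exponentially shorter rollouts. It remains open whether a constant or polylogarithmic $\Gamma$ is achievable at polynomial cost, and whether a similar result holds when model errors are measured in a metric on states.

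## Appendix A. BVR Performance Guarantee

Fix an $\epsilon$-consistent world. Define $\tilde\mu_h(z)=\mu_h(s)\hat b_h(a\mid s)$ and $\tilde J_h=\tilde\mu_h\,p_h$. Marginalization gives
$$D_{TV}(\tilde J_h,J_h)=D_{TV}(\tilde\mu_h,\mu_h)\le\epsilon^{\rm for}_h .\tag{3}$$
Put $\alpha_h=D_{TV}(\tilde J_h,J^{\rm for}_h)$ and $\beta_h=D_{TV}(\tilde J_h,J^{\rm back}_h)$, with the reward summed out in the latter. By the triangle inequality,
$$\sum_h\alpha_h\le2\epsilon,\qquad\sum_h\beta_h\le\epsilon.\tag{4}$$

### A.1 Proof of Lemma 5.1

Write $v,x,g$ for $v^{T-1},x^{T-1},g^{T-1}$, and let $f_h=x_h\sigma^T_h$. Since $N_T=mH$, Lemma B.1(iii) gives $x(1-F(N_Tx))\le1/H$. Also $x\le(1+x)(1-e^{-x})$. Together with (2), these give
$$f_h\le1/H,\qquad f_h\le(1+1/H)\,g_h.\tag{5}$$
Let $\Lambda_h=(1+1/H)^h/\xi_0$. Then $\Lambda_hf_h\le e\lambda$.

We construct a measure on stopped trajectories that lies below both the real and the simulated law. Run $\pi$ and BVR with the substochastic kernel $\min(p_h,\hat p_h)$. On arrival at $s'$ at time $h+1$, discard the trajectory with the smallest probability, depending only on $h$ and $s'$, that makes the remaining mass satisfy
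$$d_{h+1}(s')\le\Lambda_{h+1}v_{h+1}(s')\mu_{h+1}(s').$$
The corresponding inequality at time $0$ holds with $d_0=\mu_0$. The mass that executes a transition at $z$ is therefore
$$d_h(s)\pi_h(a\mid s)\sigma^T_h(z)\le\Lambda_hf_h(z)\tilde\mu_h(z)\le e\lambda\,\tilde\mu_h(z).$$
Using the minimum of the two kernels loses at most $e\lambda\alpha_h$ of this mass. The mass arriving at $s'$ is at most
$$\Lambda_h\sum_zf_h(z)\tilde J_h(z,s')\le\Lambda_h\sum_zf_h(z)J^{\rm back}_h(z,s')+e\lambda\sum_z\big(\tilde J_h-J^{\rm back}_h\big)_+(z,s').$$
Since $g_h\le1$, equation (1) gives $v_{h+1}(s')\ge\sum_z\hat q_h(z\mid s')g_h(z)$. By (5), the first term on the right is then at most $\Lambda_{h+1}v_{h+1}(s')\mu_{h+1}(s')$. So the mass discarded at this step is at most $e\lambda\beta_h$.

The resulting measure is dominated by both laws. By (4), its mass is at least $1-3e\lambda\epsilon\ge1-\delta$. ∎

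### A.2 Proof of Lemma 5.2

Fix $k$. All sums over $h$ in this proof run over $h<k$. Define
$$Y_t=\sum_h\mathbb E_{\tilde\mu_h}\big[1-\sigma^t_h\big].$$

**Step 1: reduction to $Y_T$.** Let $\nu$ be feasible in the definition of $\kappa_k(C)$. Then
$$D=\mathbb E\Big[1-\prod_h\sigma^T_h(z_h)\Big]\le1-|\nu|+C\sum_h\mathbb E_{\mu_h}\big[1-\sigma^T_h\big].$$
By (3),
$$D\le\kappa_k(C)+C(Y_T+\epsilon).\tag{6}$$

**Step 2: the first level.** We use $I_t$ and $D_t$ from Lemma B.2. Since $u^{(T-1)/m}\ge(H/\delta)^2$, we have $N_1H\le m\delta$. Also $I_0\le2\epsilon$. By $F(y)\le y$ and (9),
$$Y_1\le N_1H(\xi_0+I_0)\le m\delta\Big(\frac{9\epsilon}{H\delta}+2\epsilon\Big)\le11m\epsilon.$$

**Step 3: later levels.** Let $1\le t<T$ and $y=N_{t+1}x^t_h(z)$. We claim that
$$F(y)\le\frac\delta H\,y+u^2y\,\big(1-\sigma^t_h(z)\big).\tag{7}$$
If $y\le1/u$, then $F(y)\le y^m\le y\,u^{-(m-1)}=\delta y/H$. Otherwise, apply Lemma B.1(ii) with $N_{t+1}/N_t=u^{1/m}$, then $x^t\le x^{t-1}$, then (2):
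$$F(y)\le uF(N_tx^t_h)\le uF(N_tx^{t-1}_h)\le u(1-\sigma^t_h)\le u^2y(1-\sigma^t_h).$$
This proves (7).

Since $N_{t+1}\le mH$, the parameters satisfy
$$N_{t+1}\xi_0\le\frac{9m\epsilon}\delta,\qquad N_{t+1}I_t\le m\epsilon+mu^{1/m}\epsilon\le2mu\epsilon.$$
By (2), $Y_{t+1}-Y_t\le\sum_h\mathbb E_{\tilde\mu_h}F(N_{t+1}x^t_h)$. Apply (7), (9) and $D_t\le D$ to obtain
$$\begin{aligned}Y_{t+1}-Y_t&\le\delta N_{t+1}(\xi_0+I_t)+u^2N_{t+1}(\xi_0D+I_t)\\&\le13mu^3\epsilon+9mu^2\epsilon D/\delta.\end{aligned}$$

**Step 4: summation.** There are $T=2m^2$ levels, so
$$Y_T+\epsilon\le27m^3u^3\epsilon\,(1+D/\delta).$$
Substitute this into (6) and use $27m^3u^3=\Gamma/64$. ∎

### A.3 Proof of Lemma 5.3

Work in the world of Condition S, and let $C=4\delta'/(\tau\epsilon)$. For $h<k$, define recursively
$$e_h(z)=\mathbb P\big(z_h=z,\ z_j\notin\mathcal B_j\text{ for all }j<h\big),\qquad\mathcal B_h=\{z:e_h(z)>C\mu_h(z)\}.$$
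Let $\omega=\sum_{h<k}e_h(\mathcal B_h)$ be the probability that the full trajectory meets one of these sets. Restricting $\mathbb P$ to the trajectories that avoid them shows $\kappa_k(C)\le\omega$. Also $\sum_h\mu_h(\mathcal B_h)\le\omega/C$. We may assume $\omega>0$.

Build a second world as follows. At pairs in $\mathcal B_h$, replace the reward by $\bot$ with probability
$$w=\min\{1,C\epsilon/(2\omega)\},$$
and leave the next state unchanged. The marginals $\mu_h$ and the backward errors do not change. The forward errors increase by at most $w\omega/C\le\epsilon/2$ in total. Both worlds are thus $\epsilon$-consistent. By safety, their stopped trajectories are within $2\delta'$ of each other.

Let $\chi$ be the probability that the rule executes a transition in some $\mathcal B_h$. It is the same in both worlds, because they agree until the first such execution. The stopped trajectory contains $\bot$ with probability at least $w\chi$ in the second world and never in the first. Hence
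$$\chi\le\frac{2\delta'}w\le2\delta'+\frac{4\delta'\omega}{C\epsilon}=2\delta'+\tau\omega.$$
If the full trajectory meets some $\mathcal B_h$, then either $L'<k$ or that transition is executed. Therefore
$$\omega\le\mathbb P(L'<k)+\chi\le\hat{\mathbb P}(L'<k)+3\delta'+\tau\omega.$$
Rearranging proves the lemma. ∎

### A.4 Proofs of Theorem 5.1 and Its Corollaries

**Theorem 5.1.** Part (a) is Lemma 5.1, and part (b) follows from Lemma B.3.

For (c), take $C=\delta/(\Gamma\epsilon)$ in Lemma 5.2. This gives $D\le\kappa_k(C)+(\delta+D)/64$, which implies the claim.

For (d), work in the world of Condition S. Put $\delta'=\theta^2\delta/\Gamma$, $\tau=\theta/4$ and $C=4\delta'/(\tau\epsilon)$. Then $\Gamma C\epsilon/64=\tau\delta$, so Lemma 5.2 gives $(1-\tau)D\le\kappa_k(C)+\tau\delta$. By Lemma 5.3,
$$D\le\frac{\hat{\mathbb P}(L'<k)+3\delta'}{(1-\tau)^2}+\frac{\tau\delta}{1-\tau}\le(1+\theta)\hat{\mathbb P}(L'<k)+6\delta'+\frac\delta3 .$$
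The last two terms sum to at most $\delta$. Finally, $\hat{\mathbb P}(L<k)\le D+\delta$ by (a). ∎

**Corollary 5.1.** For an event $E$ of full trajectories, $E\cap\{L=H\}$ is an event of the stopped trajectory. By safety,
$$\hat{\mathbb P}(E)\le\hat{\mathbb P}(E,L=H)+\hat{\mathbb P}(L<H)\le\mathbb P(E)+\delta+\hat{\mathbb P}(L<H).$$
This proves the first claim. In particular, $\Delta\ge4\delta$ implies $\hat{\mathbb P}(L<H)\ge3\delta$.

If $\Delta\le\delta/\Gamma$, the rule that never stops is $(\delta/\Gamma)$-safe. Part (d) with $\theta=1$ then gives $\hat{\mathbb P}(L<H)\le2\delta$. A Chernoff bound separates the two cases with $O(1/\delta)$ runs. ∎

**Corollary 5.2.** By safety, $\eta^{\rm BVR}[\pi]$ is within $\delta$ of $\mathbb E[R\,\mathbf 1\{L=H\}]$. The latter lies between $\eta[\pi]-\mathbb P(L<H)$ and $\eta[\pi]$. Apply part (c). ∎

### A.5 Proof of Proposition 5.1

The proof of Lemma 5.1 holds for any $T$ and $\xi$, provided that $N_T=mH$ and $\xi_0=1/(H\lambda)$. This gives safety. Lemma B.3 gives the cost.

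Here $I_0=2\epsilon$ and $\xi_0C\le1/(12H)$. By (8), the coverage assumption and (3),
$$\mathbb E_{\tilde\mu_h}\big(x^0_h-\xi_0C\big)_+\le\xi_0C\,\epsilon^{\rm for}_h+2\epsilon\le3\epsilon.$$
By Markov's inequality, $x^0_h>1/(6H)$ has $\tilde\mu_h$-probability at most $36H\epsilon$. Elsewhere, the veto probability is at most $F(m/6)\le(e/6)^m\le\epsilon/H$. Thus $Y_1\le36H^2\epsilon+\epsilon$, and (6) gives the claim. ∎

## Appendix B. Useful Lemmas

**Lemma B.1** (Poisson Threshold). *The function $F$ is nondecreasing. For $y\ge0$ and $c\ge1$:*

*(i) $F(y)\le\min\{y,\,y^m/m!\}$;*

*(ii) $F(cy)\le c^mF(y)$;*

*(iii) $y(1-F(y))\le m$.*

*Proof.* We have $F(y)=\int_0^yw^{m-1}e^{-w}\,dw/(m-1)!$, the distribution function of a Gamma variable with mean $m$. Dropping $e^{-w}$ gives $F(y)\le y^m/m!$, and Markov's inequality for the Poisson variable gives $F(y)\le y$. For (ii), substitute $w=cw'$ and use $e^{-cw'}\le e^{-w'}$. Part (iii) is Markov's inequality for the Gamma variable. ∎

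**Lemma B.2** (Mass Balance). *Fix an $\epsilon$-consistent world and $k\le H$. Let $M_0=1$, let $M_t=m/N_t$ for $t\ge1$, and put $I_t=H\xi+M_t\epsilon$. Consider a real rollout that uses only the vetoes of levels at most $t$. Let $d^t_h(z)$ be its probability of reaching $z$ at time $h$, and let $D_t$ be its probability of stopping before time $k$. Then*
$$\tilde\mu_h(z)\,x^t_h(z)\le\xi_0\,d^t_h(z)+\iota_h(z)\tag{8}$$
*for nonnegative measures $\iota_h$ of mass at most $I_t$. Moreover,*
$$\mathbb E_{\tilde\mu_h}x^t_h\le\xi_0+I_t,\qquad\sum_{h<k}\mathbb E_{\tilde\mu_h}\big[x^t_h(1-\sigma^t_h)\big]\le\xi_0D_t+I_t.\tag{9}$$

*Proof.* First, $g^t_h\le M_t$. This is clear for $t=0$. For $t\ge1$, equation (2), the inequality $x^t\le x^{t-1}$ and Lemma B.1(iii) give
$$g^t_h\le x^t_h\big(1-F(N_tx^t_h)\big)\le m/N_t.$$

Let $n_h(s)=\mu_h(s)v^t_h(s)$, so that $\tilde\mu_h(z)x^t_h(z)=n_h(s)\pi_h(a\mid s)$. By (1) and $g^t_h\le\sigma^t_hx^t_h$,
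$$\begin{aligned}n_{h+1}(s')&\le\xi\mu_{h+1}(s')+\sum_zJ^{\rm back}_h(z,s')\,g^t_h(z)\\&\le\sum_zn_h(s)\pi_h(a\mid s)\sigma^t_h(z)p_h(s'\mid z)+i_{h+1}(s'),\end{aligned}$$
where
$$i_{h+1}(s')=\xi\mu_{h+1}(s')+M_t\sum_z\big(J^{\rm back}_h-\tilde J_h\big)_+(z,s').$$
By (4), the measures $i_1,\dots,i_H$ have total mass at most $I_t$.

The kernel in this recursion is that of the real rollout with vetoes. Unrolling it bounds $n_h$ by the mass obtained by starting $\xi_0\mu_0$ at time $0$ and adding $i_j$ at each time $j\ge1$. Let $\iota_h$ be the part of the resulting state-action mass that comes from the additions. This proves (8) and the first part of (9).

Each unit of mass is stopped at most once, so $\sum_{h,z}\iota_h(z)(1-\sigma^t_h(z))\le I_t$. Also $\sum_{h<k}\sum_zd^t_h(z)(1-\sigma^t_h(z))=D_t$. These give the second part of (9). ∎

**Lemma B.3** (Sampling Cost). *If $\xi\le\xi_0$, then for any models a rollout draws at most $H\big((1+m/\xi)^T-1\big)$ backward samples in expectation.*

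*Proof.* Let $c_t$ be the supremum, over its arguments, of the expected cost of a level-$t$ veto. Consider all invocations of $\mathrm{Search}(t-1,\cdot,\cdot)$ inside that veto, including the recursive ones. Each begins by flipping a fresh coin that causes success with probability at least $\xi$. Such a success propagates upward and ends one of the veto's searches successfully. The veto ends by the $m$-th success, so the expected number of invocations is at most $m/\xi$.

Each invocation draws at most one backward sample and calls each lower-level veto at most once, with fresh randomness. Hence $c_t\le(m/\xi)(1+\sum_{j<t}c_j)$. By induction, $1+\sum_{j\le t}c_j\le(1+m/\xi)^t$. A rollout calls each level at most $H$ times. ∎

## Appendix C. Forward-Only Lower Bounds

Both proofs use one observation. Suppose that $\hat p$ never emits $\bot$, and that sets $\mathcal B_h$ satisfy $\sum_h\mu_h(\mathcal B_h)\le\epsilon$ in the world $(\hat p,\hat b)$. Then every valid procedure satisfies
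$$\hat{\mathbb P}(\text{a transition in some }\mathcal B_h\text{ is executed})\le\delta.\tag{10}$$
To see this, change the reward to $\bot$ on these sets. The new world has total forward error at most $\epsilon$. It agrees with the model until the first such execution, which then reveals $\bot$. So the left side of (10) is at most the discrepancy in that world.

### C.1 Proof of Theorem 6.1

We construct a model in which the noise coordinate, called the *label*, secretly records the history.

Let $K'=\lceil4(Q+H)^2/\delta\rceil$. For each $0\le h\le H$, independently choose a uniformly random map
$$\phi_h:\{1,\dots,K\}\to(\mathcal S\times\mathcal A)^h$$
whose fibers have equal size. That size is at least $K'$. At state $(s,\ell)$ and action $a$, the model $\hat p^\phi$ draws $(r,s')\sim p_h(\cdot\mid s,a)$. It draws the next label uniformly from $\phi_{h+1}^{-1}\big(\phi_h(\ell),(s,a)\big)$. The initial label is uniform.

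Fix $\phi$. Along any trajectory, the current state and action determine all earlier pairs of the original MDP, and hence $W_0,\dots,W_h$. Let $\mathcal B_h$ consist of the pairs at which $W$ first exceeds $1/\epsilon$. A prefix ending in $\mathcal B_h$ is at most $\epsilon$ times as likely under $b$ as under $\pi$. These events are disjoint over $h$, so $\sum_h\mu_h(\mathcal B_h)\le\epsilon$. By (10), the procedure executes a transition with $W_h>1/\epsilon$ with probability at most $\delta$ under $\hat p^\phi$. The same bound holds after averaging over $\phi$.

It remains to compare this average with the padded MDP. The procedure sees at most $Q+H$ transitions, which involve at most $2(Q+H)$ labels. Before a transition is drawn, condition on the transcript, including the current query, and on the values of $\phi$ at all labels seen at their respective times.

Because the fibers have equal size, the transcript has the same likelihood under every $\phi$ compatible with these values. So $\phi$ remains uniform among the compatible maps. The next label therefore repeats one already seen at its time with probability at most $2(Q+H)/K'$. Otherwise it is uniform among the unseen labels, by symmetry. An independent uniform label has the same two properties, so the two conditional laws are within $2(Q+H)/K'$.

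Summing over transitions, the transcripts are within $2(Q+H)^2/K'\le\delta$ in total variation. The probability in the theorem is thus at most $2\delta$. ∎

### C.2 Proof of Theorem 6.2

We use the completeness of Statistical Difference together with the polarization lemma (Sahai and Vadhan, 2003). Every problem in $\mathsf{SZK}$ reduces in polynomial time to the following task. Given circuits sampling distributions $X_0$ and $X_1$, decide whether
$$D_{TV}(X_0,X_1)\le2^{-H}\qquad\text{or}\qquad D_{TV}(X_0,X_1)\ge1-2^{-H},$$
where $H$ is the length of the original input.

Let the state be a list, initially empty. Action $a\in\{0,1\}$ appends a sample of $X_a$ and gives reward $0$, with $\mathcal R=\{0,\bot\}$. Let $\hat b$ be uniform, and let $\pi$ always choose action $1$.

Suppose the distributions are close. Let $\nu$ give the list $(y_1,\dots,y_H)$, with all actions equal to $1$, the mass $\prod_i\min\{X_0(y_i),X_1(y_i)\}$. This measure lies below the law of $\pi$ and has mass at least $1-H2^{-H}$. Since $\min\{X_0,X_1\}\le(X_0+X_1)/2$, its state-action marginals are at most $2\mu_h$. Thus $\kappa_H(2)\le H2^{-H}$, and by assumption $\hat{\mathbb P}(L=H)\ge2/3$.

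Suppose the distributions are far. There is a set $E$ with $X_1(E)\ge1-2^{-H}$ and $X_0(E)\le2^{-H}$. Let $\mathcal B_{H-1}$ consist of the pairs whose list has all its entries in $E$, and let the other sets be empty. For large $H$, we have $\mu_{H-1}(\mathcal B_{H-1})\le(3/4)^{H-1}\le\epsilon$. The full trajectory of $\pi$ meets this set with probability at least $1-H2^{-H}$. By (10),
$$\hat{\mathbb P}(L=H)\le\delta+H2^{-H}<1/3 .$$

One simulated rollout therefore decides the task with bounded error in polynomial time. ∎
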